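# Robust preconditioning for an HDG discretization of the time-dependent Stokes equations on anisotropic boundary layer meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henríquez, Lee and Rhebergen [arXiv:2604.07202] constructed parameter-robust preconditioners for a statically condensed hybridizable discontinuous Galerkin (HDG) discretization of the time-dependent Stokes equations on quasi-uniform meshes. We extend their result to simplicial boundary layer meshes of unbounded aspect ratio, with the penalty length adapted to the cell shape. In the core of the mesh we assume bounded vertex valence, and that the inradius of each cell is at least a fixed fraction of its diameter, of its largest distance to the boundary of the core, or of the viscous length. No angle condition is imposed there. Between the core and the wall we allow columns of arbitrarily many, arbitrarily thin layers, provided that the columns have planar sides and regular cross-sections, are not much taller than wide, and end at shape-regular cells. For fixed polynomial degree and penalty parameter, we prove a uniform inf-sup condition and construct a block diagonal preconditioner whose eigenvalue bounds are independent of the viscosity, time step, cell sizes, aspect ratios and number of layers. An example shows that the original preconditioner is not robust on this class.

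## 1 Introduction

An implicit time step for the Stokes equations leads to a saddle point problem with viscosity $\nu$ and inverse time step $\tau$. Its solution has boundary layers of width $(\nu/\tau)^{1/2}$, which are normally resolved by thin cells along the wall. The standard pressure preconditioner, due to Cahouet and Chabard [5], adds an inverse mass matrix to an inverse Laplacian. It has been analysed on isotropic meshes in [4, 17, 18, 20].

For HDG methods one preconditions the system that remains after the cell unknowns have been eliminated. Block preconditioners for this system are studied in [8, 11, 22]. The closest result to ours is that of Henríquez, Lee and Rhebergen [12]. They prove a parameter-uniform inf-sup condition for the method of [21] and derive a robust preconditioner of Cahouet–Chabard type. Both [8] and [12] assume quasi-uniform meshes, which excludes thin cells at the wall.

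Work on anisotropic meshes has concentrated on the steady inf-sup constant in $L^2$. Some methods are uniformly stable [2, 25], while others degenerate on corner patches [1, 24]. The constant does degenerate for the method considered here, so we look for the pressure norm that the method actually controls.

A similar strategy has been used for difficult *domains*. A weighted pressure Laplacian is added to the preconditioner in [23, 27], and Xin, Xie and Gong [26] use the distance to the boundary as the weight. We use this kind of weight to treat difficult *meshes*. We also borrow the classical localization of the divergence equation on a Whitney cover; see [6].

There are three main results. The first is a two-sided uniform inf-sup estimate on the meshes of Definition 1 (Theorem 1). The second is a preconditioner for the condensed system that is robust on these meshes (Theorem 2). We are not aware of an earlier preconditioner for this system with bounds independent of the aspect ratio. The third concerns the preconditioner of [12] itself: it is robust on all shape-regular meshes in two and three dimensions (Corollary 1), but not on our larger class (Proposition 1). All constants may depend on the polynomial degree and the penalty parameter.

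Section 2 recalls the abstract framework, and Section 3 describes the meshes and the method. Uniform well-posedness is proved in Section 4, and the preconditioner is derived in Section 5. Section 6 contains examples and Section 7 concludes.

## 2 General preconditioning framework

We use operator preconditioning [19] in the following variant of [12, Theorem 1]. Let $X$ be a finite-dimensional Hilbert space, and let $X^\circ$ be a subspace, which will hold the cell unknowns. Give $\bar X=X/X^\circ$ the quotient norm, with Riesz map $\bar P$.

**Lemma 1.** *Let $a$ be a symmetric bilinear form on $X$ with norm at most $c_1$. Suppose that its inf-sup constant is at least $c_2>0$ on $X$ and at least $c_3>0$ on $X^\circ$. Let $\mathcal E\bar x$ be the representative of $\bar x$ that is $a$-orthogonal to $X^\circ$, and set $\langle S_A\bar x,\bar y\rangle=a(\mathcal E\bar x,\mathcal E\bar y)$. Then the moduli of the eigenvalues of $\bar P^{-1}S_A$ lie in $[c_2,\,c_1(1+c_1/c_3)]$.*

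*Proof.* Every representative $x$ of $\bar x$ satisfies $c_3\|x-\mathcal E\bar x\|\le c_1\|x\|$. Hence $\|\bar x\|\le\|\mathcal E\bar x\|\le(1+c_1/c_3)\|\bar x\|$. Moreover,
$$\sup_{\bar y}\frac{\langle S_A\bar x,\bar y\rangle}{\|\bar y\|}=\sup_{y}\frac{a(\mathcal E\bar x,y)}{\|y\|}\in\big[c_2\|\mathcal E\bar x\|,\ c_1\|\mathcal E\bar x\|\big].\qquad\square$$

## 3 The time-dependent Stokes equations and their discretization

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope. For $\nu>0$ and $\tau\ge0$ we consider
$$\tau u-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .$$
The viscous length is $\ell=(\nu/\tau)^{1/2}\in(0,\infty]$.

### 3.1 Boundary layer meshes

Let $\mathcal T_h$ be a conforming simplicial mesh. A cell $K$ has diameter $h_K$, inradius $\rho_K=d|K|/|\partial K|$, and height $h_{K,F}=d|K|/|F|$ over its face $F$. Fix $\Lambda\ge1$ and $N\in\mathbb N$. We call $K$ *regular* if $h_K\le\Lambda\rho_K$.

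A *core* is a submesh $\mathcal T_c$ that triangulates a Lipschitz polytope $\Omega_c$. Put
$$\delta(x)=\operatorname{dist}(x,\partial\Omega_c),\qquad \delta_K=\max_K\delta,\qquad \lambda_K=\min(\delta_K,\ell).$$
We require:

- **(M1)** $\min(h_K,\lambda_K)\le\Lambda\rho_K$ for all $K\in\mathcal T_c$.
- **(M2)** Each vertex belongs to at most $N$ core cells.

If (M1) holds for $\ell=\infty$, it holds for all $\nu$ and $\tau$.

A *column* $T$ is built on $d$ straight lines $L_a$ with unit directions $e_a$. Its cross-sections are $F_i=\operatorname{conv}(z_i^1,\dots,z_i^d)$, $0\le i\le J$, with $z_i^a\in L_a$. We pass from $F_{i-1}$ to $F_i$ by moving a single vertex, with index $a(i)$, by $t_ie_{a(i)}$, where $t_i>0$. The cells of $T$ are $K_i=\operatorname{conv}(F_{i-1}\cup F_i)$. With $H=H_T=\operatorname{diam}F_J$, we require:

- **(C1)** $\sum_it_i\le\Lambda H$. Each $F_i$ has inradius at least $H/\Lambda$ and a unit normal $n_i$ with $e_a\cdot n_i\ge1/\Lambda$ for all $a$.
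- **(C2)** For each $m$, the lines $L_a$, $a\ne m$, lie in a supporting hyperplane $\Pi_m$ of $T$, with outer unit normal $\sigma_m$. The *side* $E_m$ is the union of the cell faces of $T$ that lie in $\Pi_m$.
- **(C3)** $F_0\subset\partial\Omega$. The *top* $F_J$ is a face of a core cell, called the *cap*, and all core cells that touch $F_J$ are regular. Each nonempty side either lies in $\partial\Omega$ or is also a side of a second column whose top shares a vertex with $F_J$.

Neither $J$ nor the ratios $t_i/t_{i+1}$ are restricted.

**Definition 1.** The mesh is *admissible* if it is partitioned into a core satisfying (M1)–(M2) and a possibly empty family of columns satisfying (C1)–(C3).

Every shape-regular mesh is admissible. Anisotropic examples are given in Section 6.

We quantify the Lipschitz property of $\Omega_c$ by a number $M\ge1$, as follows. Let $D=\operatorname{diam}\Omega_c$. There are $r\in[D/M,D]$ and at most $M$ pieces $\Gamma\subset\partial\Omega_c$, each a Lipschitz graph in a unit direction $e=e_\Gamma$, such that the sets $\Gamma+(0,r)e$ cover $\{x\in\Omega_c:\delta(x)<r/M\}$, and
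$$x+se\in\Omega_c,\quad\delta(x+se)\ge s/M\qquad\text{if }x\in\overline{\Omega}_c,\ \operatorname{dist}(x,\Gamma)\le3r,\ 0<s\le r.\tag{1}$$

### 3.2 The HDG method

Let $k\ge1$. The spaces $V_h$ and $Q_h$ consist of the discontinuous functions that are cellwise in $[\mathbb P_k]^d$ and $\mathbb P_{k-1}$. The spaces $\bar V_h$ and $\bar Q_h$ consist of the functions that are facewise in $[\mathbb P_k]^d$ and $\mathbb P_k$, where members of $\bar V_h$ vanish on $\partial\Omega$. Set $\boldsymbol V_h=V_h\times\bar V_h$ and $\boldsymbol Q_h=(Q_h\times\bar Q_h)/\mathbb R$, with the constant pressure $(1,1)$ factored out.

The penalty length is $\varrho_{K,F}=h_{K,F}$ if $F$ lies in a side of a column, and $\varrho_{K,F}=\rho_K$ otherwise. Define
$$\begin{aligned}
d_h(\boldsymbol u,\boldsymbol v)={}&\nu(\nabla u,\nabla v)_{\mathcal T_h}+\nu\eta\langle\varrho^{-1}(u-\bar u),v-\bar v\rangle_{\partial\mathcal T_h}\\
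&-\nu\langle\nabla u\,n,v-\bar v\rangle_{\partial\mathcal T_h}-\nu\langle\nabla v\,n,u-\bar u\rangle_{\partial\mathcal T_h},\\
b_h(v,\boldsymbol q)={}&-(q,\nabla\cdot v)_{\mathcal T_h}+\langle\bar q,v\cdot n\rangle_{\partial\mathcal T_h},\\
a_h((\boldsymbol u,\boldsymbol p),(\boldsymbol v,\boldsymbol q))={}&\tau(u,v)_{\mathcal T_h}+d_h(\boldsymbol u,\boldsymbol v)+b_h(v,\boldsymbol p)+b_h(u,\boldsymbol q).
\end{aligned}$$
The method seeks $(\boldsymbol u,\boldsymbol p)\in\boldsymbol V_h\times\boldsymbol Q_h$ with $a_h((\boldsymbol u,\boldsymbol p),(\boldsymbol v,\boldsymbol q))=(f,v)$ for all $(\boldsymbol v,\boldsymbol q)$. It is the method of [12, 21] with $h_K$ replaced by $\varrho$. Some such replacement is needed for coercivity on thin cells, and on regular cells the two lengths are comparable.

A constant is *uniform* if it depends only on $d,k,\eta,\Lambda,N,M$. The symbols $\lesssim$ and $\simeq$ hide uniform constants.

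On every simplex, $2\rho_K\le\min(h_{K,F},\operatorname{diam}F)$, and the barycentric coordinates have gradients of size at most $1/\rho_K$. For polynomials $w$ of degree at most $k$, affine scaling gives
$$\|\nabla w\|_K\lesssim\rho_K^{-1}\|w\|_K,\qquad\|w\|_F^2\lesssim h_{K,F}^{-1}\|w\|_K^2,\qquad\|w\|_S^2\simeq|S|\,\|w\|_{L^\infty(S)}^2\quad(S=K,F).\tag{2}$$

## 4 Uniform well-posedness

### 4.1 Inner products and norms

The velocity norm is
$$|||\boldsymbol v|||_v^2=\tau\|v\|^2+\nu\big(\|\nabla v\|_{\mathcal T_h}^2+\|\varrho^{-1/2}(v-\bar v)\|_{\partial\mathcal T_h}^2\big).$$
Since $\varrho_{K,F}\le h_{K,F}$, (2) and Young's inequality give
$$\tau\|v\|^2+d_h(\boldsymbol v,\boldsymbol v)\simeq|||\boldsymbol v|||_v^2\tag{3}$$
for $\eta\ge\eta_0(d,k)$, which we assume. Symmetry and (3) are the only properties of $d_h$ that we use.

Let $\omega_F=\sum_{K\supset F}\varrho_{K,F}$. We write $[v]$ for the jump, which is the trace on a boundary face, and $[v\cdot n]$ for the sum of the outward normal traces. Minimizing face by face gives
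$$\min_{\bar v}|||\boldsymbol v|||_v^2=\|v\|_A^2:=\tau\|v\|^2+\nu|v|_{dg}^2,\qquad|v|_{dg}^2=\|\nabla v\|_{\mathcal T_h}^2+\sum_F\omega_F^{-1}\|[v]\|_F^2 .$$

Let $|v|_c$ be the same DG norm, formed on $\mathcal T_c$ as if it were the whole mesh. On a column put
$$|v|_T^2=\sum_{i=1}^J\|\nabla v\|_{K_i}^2+\sum_{i=0}^{J-1}\omega_{F_i}^{-1}\|[v]\|_{F_i}^2,\qquad\|v\|_{A,T}^2=\tau\|v\|_T^2+\nu|v|_T^2 .$$
The seminorms $\mathcal D_c(v)$ and $\mathcal D_T(v)$ are obtained from $|v|_c$ and $|v|_T$ by replacing $\nabla v$ with $\nabla\cdot v$ and $[v]$ with $[v\cdot n]$.

We define the pressure norm through its dual. Identify $\boldsymbol Q_h^*$ with the pairs $g=(g_0,j)\in Q_h\times\bar Q_h$ that satisfy $\int_\Omega g_0=\sum_F\int_Fj$, acting by
$$\langle g,\boldsymbol q\rangle=-(g_0,q)+\sum_F(j,\bar q)_F .$$
Then $b_h(v,\boldsymbol q)=\langle Bv,\boldsymbol q\rangle$, where $Bv=(\nabla\cdot v,[v\cdot n])$. The Brezzi–Douglas–Marini (BDM) degrees of freedom [3] show that $b_h(\cdot,\boldsymbol q)=0$ only for constant pressures. Hence $B:V_h\to\boldsymbol Q_h^*$ is onto.

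Introduce the coefficient
$$\mu=\tau+\nu\delta_K^{-2}\ \text{ on a core cell }K,\qquad\mu=\mu_T=\tau+\nu H_T^{-2}\ \text{ on a column }T,$$
and write $\|u\|_\mu^2=(\mu u,u)$. For a nonempty side $E$, which belongs to one or two columns, set
$$Y_E(j)=\min\Big\{\sum_{T\supset E}\|\phi_T\|_{A,T}^2:\ \sum_{T\supset E}\phi_T=j\text{ on }E\Big\},$$
where the $\phi_T$ are scalar and cellwise in $\mathbb P_k$. With $|g|_0^2=\|g_0\|^2+\sum_F\omega_F^{-1}\|j\|_F^2$, define
$$\|g\|_*^2=\min_{Bu=g}\|u\|_\mu^2+\nu|g|_0^2+\sum_EY_E(j),\qquad|||\boldsymbol q|||_q=\sup_{g\ne0}\frac{\langle g,\boldsymbol q\rangle}{\|g\|_*}.\tag{4}$$
Both norms are induced by inner products. Compared with [12], the Darcy coefficient is $\mu$ instead of $\tau$, and the terms $Y_E$ are new.

### 4.2 Uniform inf-sup condition for $b_h$

**Theorem 1 (inf-sup stability and boundedness of $b_h$).** *On every admissible mesh, and for all $\nu>0$ and $\tau\ge0$ for which (M1) holds,*
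$$\sup_{0\ne\boldsymbol v\in\boldsymbol V_h}\frac{b_h(v,\boldsymbol q)}{|||\boldsymbol v|||_v}\simeq|||\boldsymbol q|||_q\qquad\forall\boldsymbol q\in\boldsymbol Q_h .$$

The proof needs three lemmas on the core and two on the columns. In Lemmas 2–4, all cells and norms refer to $\mathcal T_c$. A segment is *generic* if it avoids the $(d-2)$-skeleton and meets each face in at most one point.

**Lemma 2 (chords).** *Suppose that a generic segment passes in turn through $K_1,\dots,K_{N+1}$, and has length $l_i$ in $K_i$. Then $\rho_{K_i}\le(d+1)N\,l_i$ for some $i\le N$.*

*Proof.* Some hat function is at least $1/(d+1)$ at the initial point. By convexity the cells are distinct, so by (M2) this function vanishes on one of them. It therefore reaches zero no later than the entry into $K_{N+1}$. This gives $\sum_{i\le N}l_i/\rho_{K_i}\ge1/(d+1)$. $\square$

Broken Poincaré inequalities on anisotropic meshes are proved in [13], and a broken Hardy inequality with a point singularity is proved on quasi-uniform meshes in [16]. We need the following boundary version.

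**Lemma 3 (discrete Hardy inequality).** *For $v\in V_h$,*
$$\sum_K\delta_K^{-2}\|v\|_K^2\lesssim|v|_c^2+\ell^{-2}\|v\|^2 .$$

*Proof.* **Step 1.** Let $\bar v$ be the minimizing face function on the core, equal to zero on $\partial\Omega_c$. Let $X=x-x_0$ with $x_0\in\Omega_c$. Integration by parts gives
$$d\|v\|^2=-2(v,(X\cdot\nabla)v)_{\mathcal T_c}+\langle|v|^2-|\bar v|^2,X\cdot n\rangle_{\partial\mathcal T_c}.$$
We have $\big||v|^2-|\bar v|^2\big|\le|v-\bar v|(2|v|+|v-\bar v|)$. By (2) and $\rho_K\le D$, the right-hand side is $\lesssim D\|v\|\,|v|_c+D^2|v|_c^2$. Hence $\|v\|\lesssim D|v|_c$.

It remains to treat the set $\mathcal K$ of cells with $\delta_K<\varepsilon\min(\ell,r)$, where the uniform constant $\varepsilon\le1/M$ is chosen below. Up to a null set, these cells are covered by the sets $\Gamma+(0,r)e$.

**Step 2.** For almost every $p\in\Gamma$, the segment $p+[0,r]e$ is generic. Let it pass through $K_1,K_2,\dots$ with lengths $l_i$. Put $\rho_i=\rho_{K_i}$ and $\tilde\rho_i=\min(\rho_i,\ell)$. We claim that
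$$\tilde\rho_i\lesssim\tilde\rho_{i+1}.\tag{5}$$
Let the segment cross $F=K_i\cap K_{i+1}$ at $x$. Put $\kappa=r/D$ and $y=x+\kappa(x_F-x)$, where $x_F$ is the barycentre of $F$. At $y$, the barycentric coordinates of $K_i$ that belong to vertices of $F$ are at least $\kappa/d$. The remaining coordinate increases in the direction $-e$. Thus $y-se\in K_i$ for $s=\kappa\rho_i/d\le r$.

Applying (1) at $y-se$ gives $\delta_{K_{i+1}}\ge\delta(y)\gtrsim\rho_i$. Also $h_{K_{i+1}}\ge\operatorname{diam}F\ge\rho_i$. Now (M1) yields (5).

**Step 3.** By (1), $\sum_{m\le i}l_m\le M\delta_{K_i}$, and clearly $\rho_i\le\delta_{K_i}$. For $m\le i-N$, Lemma 2 and (5) give $\tilde\rho_m\lesssim l_m+\dots+l_{m+N-1}$. For $i-N<m\le i$, (5) gives $\tilde\rho_m\lesssim\rho_i$. Therefore $\sum_{m\le i}\tilde\rho_m\le C_1\delta_{K_i}$, with $C_1$ independent of $\varepsilon$.

Choose $\varepsilon\le1/C_1$. If $K_i\in\mathcal K$, then $\tilde\rho_m<\ell$, and so $\tilde\rho_m=\rho_m$, for all $m\le i$. Consequently
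$$\sum_{m\le i}(l_m+\rho_m)\lesssim\delta_{K_i}\qquad\text{for }K_i\in\mathcal K.\tag{6}$$

**Step 4.** Let $x_i$ be the point where the segment enters $K_i$. At $x_i$ insert an interval of length $\rho_{i-1}+\rho_i$, with $\rho_0=0$, and interpolate $v$ linearly across its jump. The result is an $H^1$ function that vanishes at the origin. By (6), the points of $K_i\in\mathcal K$ have new coordinate $\lesssim\delta_{K_i}$. The one-dimensional Hardy inequality gives
$$\sum_{K_i\in\mathcal K}\delta_{K_i}^{-2}\int_{K_i}|v|^2\,ds\lesssim\int|\partial_ev|^2\,ds+\sum_i\frac{|[v](x_i)|^2}{\rho_{i-1}+\rho_i},$$
where the integrals are taken along the original segment. Integrate over the projection of $\Gamma$ along $e$, noting that projection does not increase the area of a face. Summing over the pieces $\Gamma$ completes the proof. $\square$

**Lemma 4 (smoothing in the core).** *For every cellwise $[\mathbb P_k]^d$ field $u$ on $\mathcal T_c$ there is another such field $v$, with the same divergence and the same normal jumps on all core faces including the boundary faces, such that*
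$$\|\lambda_K^{-1}v\|+|v|_c\lesssim Z:=\|\lambda_K^{-1}u\|+\mathcal D_c(u).$$

*Proof.* Put $C_0=2(d+1)N\Lambda^N$ and $\varepsilon=1/(4\Lambda C_0)$. Call $K$ *small* if $h_K\le\varepsilon\lambda_K$. Small cells do not touch $\partial\Omega_c$. By (M1) they are regular, and all other cells satisfy $\lambda_K\lesssim\rho_K$. The function $\lambda=\min(\delta,\ell)$ is 1-Lipschitz, and $\lambda_K=\max_K\lambda$.

**Step 1.** Let $K$ be small and $x\in K$. We show that every cell $K'$ that meets the open ball of radius $\varepsilon\lambda_K$ about $x$ is regular, with $h_{K'}\le\lambda_K/4<\lambda_{K'}$.

On this ball $\lambda\ge\lambda_K/2$. Join $K$ to $K'$ inside the ball by a generic segment through $K=K_1,K_2,\dots$. Suppose that $K_1,\dots,K_{i-1}$ are regular. Then $\rho_{K_{m+1}}\le h_{K_m}\le\Lambda\rho_{K_m}$ for $m<i$. It follows that $\rho_{K_i}\le C_0\varepsilon\lambda_K$: this is immediate if $i\le N$, and otherwise we apply Lemma 2 to $K_{i-N},\dots,K_i$. Hence $\Lambda\rho_{K_i}\le\lambda_K/4<\lambda_{K_i}$, and (M1) forces $h_{K_i}\le\Lambda\rho_{K_i}$. Induction proves the claim.

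In particular, if a small cell $K$ has a face neighbour $K'$ that is not small, then $\varepsilon\lambda_{K'}<h_{K'}\le\Lambda h_K$. In this case $\lambda_K\lesssim h_K$.

**Step 2.** Define $u_0=0$ outside the small cells. On a small cell, let $u_0$ have the interior BDM degrees of freedom of $u$. Its outward normal trace is $u\cdot n-\frac12[u\cdot n]$ on faces shared with another small cell, and zero on the other faces. Then $u_0\in H(\operatorname{div})$ and has compact support.

On a regular cell, the BDM lifting of a normal trace $\zeta$ has $L^2$ norm $\lesssim h_K^{1/2}\|\zeta\|_F$. Using this, (2) and the last sentence of Step 1, we get $\|\rho_K^{-1}(u-u_0)\|\lesssim Z$. Since $\rho_K\le\lambda_K$ on small cells, (2) gives
$$|u-u_0|_c+\|\lambda_K^{-1}u_0\|+\|\nabla\cdot u_0\|\lesssim Z.\tag{7}$$

**Step 3.** Take a Whitney cover of $\Omega_c$ by balls $U_i$ with centres $x_i$ and radii $r_i=\varepsilon\lambda(x_i)/4$. It has uniformly bounded overlap and a subordinate partition of unity with $|\nabla\varphi_i|\lesssim r_i^{-1}$. Keep only the balls that meet a small cell $K$. For such a ball $\lambda_K/2\le\lambda(x_i)\le2\lambda_K$, so Step 1 applies to every cell that meets it.

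The function $\nabla\cdot(\varphi_iu_0)$ has mean zero on $U_i$. The Bogovskiĭ operator on a ball [9] gives $w_i\in[H_0^1(U_i)]^d$ with this divergence and with
$$r_i^{-1}\|w_i\|+\|\nabla w_i\|\lesssim\|\nabla\cdot u_0\|_{U_i}+r_i^{-1}\|u_0\|_{U_i}.$$
So $w=\sum_iw_i$ satisfies $\nabla\cdot w=\nabla\cdot u_0$ and $\|\lambda_K^{-1}w\|+\|\nabla w\|\lesssim Z$.

Let $\Pi w$ be the BDM interpolant of $w$. It has no normal jumps, and its divergence is $\nabla\cdot u_0$. Every cell on which $w\neq0$ is regular and has $h_K\le\lambda_K$. On such a cell,
$$\|w-\Pi w\|_K+h_K^{1/2}\|w-\Pi w\|_{\partial K}+h_K\|\nabla\Pi w\|_K\lesssim h_K\|\nabla w\|_K .$$
On all other cells $\Pi w=0$. Thus $\|\lambda_K^{-1}\Pi w\|+|\Pi w|_c\lesssim Z$. By (7), $v=u-u_0+\Pi w$ has the required properties. $\square$

We turn to a column $T$, and write $|w|_i=\|w\|_{L^\infty(K_i)}$ and $t_0=0$. By (C1), each simplex $\operatorname{conv}(F_i,z_i^a+He_a)$ has diameter $\lesssim H$ and volume $\gtrsim H^d$. Hence $\operatorname{dist}(z_i^m,\Pi_m)\simeq H$, the heights over side faces are $\simeq H$, and
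$$|K_i|\simeq H^{d-1}t_i,\qquad\omega_{F_i}\simeq t_i+t_{i+1}\ \ (i<J),\qquad|n_i-n_{i-1}|\lesssim t_i/H.\tag{8}$$
For a polynomial $w$ and a unit vector $\xi$ parallel to $F_{i-1}$, scaling along the edges of $K_i$ gives
$$|\partial_\xi w|_i\lesssim H^{-1}|w|_i,\qquad|\nabla w|_i\lesssim|\partial_{e_{a(i)}}w|_i+H^{-1}|w|_i.\tag{9}$$
Next, sum the inequalities $|w|_i\le|w|_{i-1}+\|[w]\|_{L^\infty(F_{i-1})}+t_i|\nabla w|_i$, omitting the first term on the right when $i=1$. The Cauchy–Schwarz inequality gives
$$H^{-1}\|w\|_T+H^{-1/2}\|w\|_{\partial T}\lesssim H^{d/2-1}\|w\|_{L^\infty(T)}\lesssim|w|_T.\tag{10}$$

Since $\Omega_c$ is Lipschitz, the core cells around a vertex are connected through faces. By (M2) and (C3), all core cells that touch $F_J$ therefore have $h_K\simeq\rho_K\simeq\delta_K\simeq H$. In particular, $\omega_F\simeq H$ on sides and tops, and (10) implies
$$|v|_{dg}^2\simeq|v|_c^2+\sum_T|v|_T^2.\tag{11}$$

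Finally, let $\chi_a$ be the continuous piecewise linear function on $T$ that equals one at the vertices $z_i^a$ and zero at the other vertices. Then $\sum_a\chi_a=1$, $|\nabla\chi_a|\lesssim H^{-1}$, and $\chi_m=0$ on $E_m$. On $K_i$, every $\chi_a$ is constant along $e_{a(i)}$.

**Lemma 5 (smoothing in a column).** *Let the vector field $u$ and the scalars $\phi_1,\dots,\phi_d$ be cellwise of degree $k$ on $T$. There is a cellwise $[\mathbb P_k]^d$ field $v$ that has the same divergence as $u$, has the same normal jumps on $F_0,\dots,F_{J-1}$, and satisfies $v\cdot\sigma_m=\phi_m$ on each $E_m$, with*
$$\|v\|_{A,T}^2\lesssim\mu_T\|u\|_T^2+\nu\mathcal D_T(u)^2+\sum_m\|\phi_m\|_{A,T}^2.\tag{12}$$

*Proof.* We repeatedly use one consequence of (8): a jump of size $\lesssim(t_i/H)|w|_i$ on $F_i$ contributes $\lesssim H^{-2}\|w\|_{K_i}^2$ to the squared seminorms.

**Step 1.** Suppose that $y\cdot n_{i-1}=0$ on $K_i$ for every $i$. Then $\nabla\cdot y$ contains only derivatives parallel to $F_{i-1}$, and $|y\cdot n_i|_i\lesssim(t_i/H)|y|_i$. By (9),
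$$\mathcal D_T(y)\lesssim H^{-1}\|y\|_T.\tag{13}$$
Define $\psi=u\cdot n_{i-1}$ on $K_i$. Its derivative along $n_{i-1}$ differs from $\nabla\cdot u$ by derivatives of $u$ parallel to $F_{i-1}$. Its jump across $F_i$ differs from the normal jump of $u$ by $u|_{K_i}\cdot(n_i-n_{i-1})$. Hence
$$|\psi|_T\lesssim\mathcal D_T(u)+H^{-1}\|u\|_T.\tag{14}$$

**Step 2.** Let $I$ denote cellwise Lagrange interpolation of degree $k$ at equispaced nodes. For a cellwise $\mathbb P_k$ function $\phi$ we claim that
$$\|I(\chi_a\phi)\|_T\lesssim\|\phi\|_T,\qquad|I(\chi_a\phi)|_T\lesssim|\phi|_T.\tag{15}$$
The first bound follows from (2). So does the bound on the jumps, since $[I(\chi_a\phi)]=I(\chi_a[\phi])$.

For the gradient, let $e=e_{a(i)}$. Projection along $e$ maps the nodes of $K_i$ onto those of $F_{i-1}$. Therefore $\partial_e\phi=0$ on $K_i$ implies $\partial_eI(\chi_a\phi)=0$. By finite dimensionality on the reference simplex, $|\partial_eI(\chi_a\phi)|_i\lesssim|\partial_e\phi|_i$. Now (9) and (10) give (15).

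**Step 3.** Define
$$c_{aa}^i=\frac{e_a}{e_a\cdot n_i},\qquad c_{am}^i=\frac{z_i^m-z_i^a}{(z_i^m-z_i^a)\cdot\sigma_m}\quad(m\ne a).$$
For fixed $a$ and $i$, these vectors form the basis dual to $n_i$ and $(\sigma_m)_{m\ne a}$. They are uniformly bounded, and they change by $\lesssim t_i/H$ from level $i-1$ to level $i$. On $K_i$ set
$$v'=\sum_aI(\chi_a\psi)\,c_{aa}^{i-1}+\sum_a\sum_{m\ne a}I(\chi_a\phi_m)\,c_{am}^{i-1}.$$
Then $v'\cdot n_{i-1}=\psi$ on $K_i$. Since $\chi_m=0$ on $E_m$, we also have $v'\cdot\sigma_m=\phi_m$ there. By (10), (14) and (15), $\mu_T\|v'\|_T^2+\nu|v'|_T^2$ is bounded by the right-hand side of (12). The remainder $y=u-v'$ satisfies (13).

**Step 4.** We construct a field $v''$ with the divergence of $y$ and its normal jumps on $F_0,\dots,F_{J-1}$, such that
$$v''\cdot\sigma_m=0\quad\text{wherever }\chi_m=0,\qquad m=1,\dots,d.\tag{16}$$
We proceed upwards from the wall, reading quantities on $K_0$ as zero. On $F_{i-1}$ put
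$$j_{i-1}=(y|_{K_i}-y|_{K_{i-1}})\cdot n_{i-1},\qquad w=v''|_{K_{i-1}}+\sum_aI(\chi_aj_{i-1})\,c_{aa}^{i-1}.$$
Extend $w$ to $K_i$ so that it is constant along $e=e_{a(i)}$. Let $\theta\in\mathbb P_k$ vanish on $F_{i-1}$ and solve $\partial_e\theta=\nabla\cdot(y-w)$. Set $v''=w+\theta e$ on $K_i$.

This field has the required divergence and normal jump. By induction, $w$ satisfies (16). So does $\theta e$: if $m\ne a(i)$ then $e\cdot\sigma_m=0$, and if $m=a(i)$ then $K_i\cap\{\chi_m=0\}\subset F_{i-1}$, where $\theta=0$.

Since $|w|_i=\|w\|_{L^\infty(F_{i-1})}$ and $|\nabla w|_i\lesssim H^{-1}|w|_i$,
$$|v''|_i\le(1+Ct_i/H)\big(|v''|_{i-1}+C\|j_{i-1}\|_\infty\big)+t_i|\nabla\cdot y|_i .$$
We have $\sum t_i\le\Lambda H$, so the discrete Gronwall and Cauchy–Schwarz inequalities give
$$\|v''\|_{L^\infty(T)}\lesssim\sum_i\big(\|j_{i-1}\|_\infty+t_i|\nabla\cdot y|_i\big)\lesssim H^{1-d/2}\mathcal D_T(y).$$
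Moreover $\|[v'']\|_{L^\infty(F_{i-1})}\lesssim\|j_{i-1}\|_\infty$, and (9) gives $|\nabla v''|_i\lesssim|\nabla\cdot y|_i+H^{-1}|v''|_i$. Therefore
$$H^{-1}\|v''\|_T+|v''|_T\lesssim\mathcal D_T(y)\lesssim H^{-1}\|y\|_T .$$
Thus $\|v''\|_{A,T}^2\lesssim\mu_T\|y\|_T^2$, and $v=v'+v''$ proves the lemma. $\square$

**Lemma 6 (transfer to the core).** *Let $z\in V_h$ vanish on the core, and suppose that $Bz$ vanishes except on the tops of the columns. Then there is $y\in V_h$, supported in the core, with $By=Bz$ and $\|y\|_\mu\lesssim\|z\|_\mu$.*

*Proof.* Fix a column, and let $\zeta=z\cdot n_J$ on its top. Let $\Phi_{T,E}$ be the outflux of $z$ through a side $E$. Since the heights over side faces are $\simeq H$,
$$|\Phi_{T,E}|\le\|z\|_{L^1(E)}\lesssim H^{-1}\|z\|_{L^1(T)}\lesssim H^{d/2-1}\|z\|_T.\tag{17}$$
Extend $\zeta$ to a continuous function $p$ on $T$ by writing it as a polynomial in $\chi_1,\dots,\chi_d$. Then $\|p\|_\infty+H\|\nabla p\|_\infty\lesssim\|\zeta\|_\infty$. On $T$, the field $z$ is in $H(\operatorname{div})$, is divergence free, and has zero normal trace on $F_0$. Hence
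$$\|\zeta\|_{F_J}^2=(z,\nabla p)_T-\sum_m(z\cdot\sigma_m,p)_{E_m}.$$
By (2) and (17), $\|\zeta\|_\infty\lesssim H^{-d/2}\|z\|_T$. Also $\int_{F_J}\zeta=-\sum_E\Phi_{T,E}$.

If $E\subset\partial\Omega$, then $\Phi_{T,E}=0$. If $E$ is shared with $T'$, then $\Phi_{T,E}=-\Phi_{T',E}$. In the second case, join the two caps by a chain of core cells around a common vertex of the tops. Send the flux $\Phi_{T,E}$ along this chain by a piecewise constant field that enters through the top of $T$, leaves through the top of $T'$, and has no other normal jumps. The cells of the chain are regular and of size $\simeq H$, so by (17) this field has norm $\lesssim\|z\|_T$.

On each top, the outward normal trace of the sum of these fields equals the mean of $\zeta$. The mean-free part of $\zeta$ is the normal trace of a divergence-free BDM field in the cap that has zero normal trace on the other faces [3]. By scaling, its norm is $\lesssim H^{d/2}\|\zeta\|_\infty\lesssim\|z\|_T$.

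Let $y$ be the sum of all these fields. Their supports have bounded overlap by (M2), and $\mu\simeq\mu_T$ on the cells used for $T$. $\square$

*Proof of Theorem 1.* The supremum in the theorem equals $\sup_g\langle g,\boldsymbol q\rangle/\min_{Bv=g}\|v\|_A$. It therefore suffices to prove
$$\min_{Bv=g}\|v\|_A\simeq\|g\|_*\qquad\forall g\in\boldsymbol Q_h^*.$$

**Step 1 (lower bound).** Let $Bv=g$. Lemma 3, (10) and (11) give $\|v\|_\mu\lesssim\|v\|_A$. Clearly $|g|_0^2\le d\,|v|_{dg}^2$. Taking $\phi_T=v\cdot\sigma_m$ for the side $E_m$ of $T$ shows that $\sum_EY_E(j)\lesssim\|v\|_A^2$.

**Step 2 (upper bound).** Let $u$ and the $\phi_T$ be the minimizers in (4), and take $\phi_m=0$ for empty sides. Apply Lemma 5 in each column and extend by zero. This gives $v_1\in V_h$ with $\sum_T\|v_1\|_{A,T}^2\lesssim\|g\|_*^2$.

Let $z=u-v_1$ on the columns and $z=0$ on the core. By (10), $\|z\|_\mu\lesssim\|g\|_*$. By construction, $Bz$ vanishes except on the tops. Take $y$ from Lemma 6, and let $u_c$ equal $u+y$ on the core and zero elsewhere. Then
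$$B(u_c+v_1)=g,\qquad\|u_c\|_\mu\lesssim\|g\|_*.$$
Away from the tops, the divergence and normal jumps of $u_c$ on the core are given by $g$. On a top, (2) bounds the contribution to $\mathcal D_c(u_c)^2$ by $C\delta_K^{-2}\|u_c\|_K^2$, where $K$ is the cap. Thus $\nu\mathcal D_c(u_c)^2\lesssim\|g\|_*^2$.

On the core, $\tau\le\nu\lambda_K^{-2}\le\mu$. Lemma 4 therefore replaces $u_c$ by a field $v_c$ with $Bv_c=Bu_c$ and $\tau\|v_c\|^2+\nu|v_c|_c^2\lesssim\|g\|_*^2$. By (11), $v=v_c+v_1$ satisfies $Bv=g$ and $\|v\|_A\lesssim\|g\|_*$. $\square$

### 4.3 Uniform well-posedness of the HDG discretization

Give $X=\boldsymbol V_h\times\boldsymbol Q_h$ the norm $(|||\boldsymbol v|||_v^2+|||\boldsymbol q|||_q^2)^{1/2}$.

**Lemma 7.** *On admissible meshes, $a_h$ is uniformly bounded and uniformly inf-sup stable on $X$.*

*Proof.* The Brezzi conditions [3] are (3) and Theorem 1. $\square$

## 5 Preconditioning

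### 5.1 Local solvers and reduced problem

Let $X^\circ$ consist of the elements of $X$ represented by $((v,0),(q,0))$. Then $\bar X=\bar V_h\times(\bar Q_h/\mathbb R)$. The map $\mathcal E$ of Lemma 1 consists of the cellwise local solvers, and $S_A$ is the condensed HDG matrix.

**Lemma 8 (stability of the local solvers).** *On admissible meshes, $a_h$ is uniformly inf-sup stable on $X^\circ$.*

*Proof.* Put $\gamma_K=\nu+\tau\rho_K^2$. By (2), $\sum_K\gamma_K\|\nabla\cdot v\|_K^2\lesssim|||\boldsymbol v|||_v^2$ for all $\boldsymbol v$. Theorem 1 then gives
$$|||(q,0)|||_q^2\lesssim R:=\sum_K\gamma_K^{-1}\|q\|_K^2 .$$
Let $\mathsf J_K$ be the Jacobian of the affine map from the reference simplex onto $K$. Its smallest singular value is $\lesssim\rho_K$, so $|\mathsf J_K\hat e|\lesssim\rho_K$ for some unit vector $\hat e$. By integration on the reference simplex, choose $\hat\theta\in\mathbb P_k$ with $\partial_{\hat e}\hat\theta=-\hat q/\gamma_K$ and $\|\hat\theta\|\lesssim\|\hat q\|/\gamma_K$.

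Then $v=\theta\,\mathsf J_K\hat e$ satisfies $\nabla\cdot v=-q/\gamma_K$ and $\|v\|_K\lesssim\rho_K\gamma_K^{-1}\|q\|_K$. Hence $b_h(v,(q,0))=R$, and by (2),
$$|||(v,0)|||_v^2\lesssim\sum_K\gamma_K\rho_K^{-2}\|v\|_K^2\lesssim R.$$
So the Brezzi conditions also hold on $X^\circ$. $\square$

### 5.2 A parameter-robust preconditioner

Identify $\bar Q_h$ with its dual through the $L^2$ product on the faces. The preconditioner is built from four operators.

- $S_u$ is the Schur complement on $\bar V_h$ of the matrix of $|||\cdot|||_v^2$.
- $S_\mu$ is the condensed matrix of the hybridized BDM method for the Darcy problem with resistance $\mu$:
$$\langle S_\mu\bar q,\bar q\rangle=\min_{q\in Q_h}\ \sup_{0\ne v\in V_h}\frac{b_h(v,(q,\bar q))^2}{\|v\|_\mu^2}.$$
It is sparse and is assembled cell by cell.
- $W$ is multiplication by $\omega_F$, that is, a weighted face mass matrix.
- For a nonempty side $E$, $C_E=\sum_{T\supset E}\operatorname{tr}_EA_T^{-1}\operatorname{tr}_E^*$. Here $A_T$ is the scalar matrix of $\|\cdot\|_{A,T}^2$ and $\operatorname{tr}_E$ is the trace on $E$.

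With $R_E$ the restriction to $E$, define
$$\bar P^{-1}=\begin{bmatrix}S_u^{-1}&0\\[2pt]0&S_\mu^{-1}+\nu W^{-1}+\sum_ER_E^*C_E^{-1}R_E\end{bmatrix}.\tag{18}$$
The pressure block acts on data of mean zero, and its values are taken modulo constants.

**Theorem 2.** *There are constants $0<c\le C$, depending only on $d,k,\eta,\Lambda,N,M$, such that on every admissible mesh the eigenvalues of $\bar P^{-1}S_A$ on $\bar X$ lie in $[-C,-c]\cup[c,C]$.*

*Proof.* By Lemmas 1, 7 and 8, it suffices to show that (18) is the inverse Riesz map of the quotient norm. For the velocity, this is the minimization property of the Schur complement.

For the pressure, the dual of the quotient norm is the restriction of $\|\cdot\|_*$ to the data $g=(0,j)$. Lagrange multipliers give
$$\min_{Bu=(0,j)}\|u\|_\mu^2=\langle j,S_\mu^{-1}j\rangle,\qquad Y_E(j)=\langle R_Ej,C_E^{-1}R_Ej\rangle .$$
Finally, $|(0,j)|_0^2=\langle j,W^{-1}j\rangle$. $\square$

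Preconditioned MINRES therefore converges at a uniform rate.

**Remark 1.** As in [12], the only global solves are one reaction–diffusion solve for the velocity and one diffusion solve for the pressure. Either may be replaced by a uniformly spectrally equivalent operator.

Applying $C_E^{-1}$ means solving the minimization problem that defines $Y_E$. Its unknowns form at most two chains of cells, linked in order by the faces of $E$. Elimination along $E$ has a front of bounded size, so the total cost of these terms is linear in the number of column cells.

### 5.3 Shape-regular meshes

**Corollary 1.** *Let $d\in\{2,3\}$ and $\tau>0$. Suppose that $\mathcal T_c=\mathcal T_h$ and that all cells are regular. Then Theorems 1 and 2 remain true with $\mu$ replaced by $\tau$. In particular, the preconditioners of [12] are parameter-robust without quasi-uniformity.*

*Proof.* We use two published results.

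First, on a bounded Lipschitz domain the Bogovskiĭ operator $\mathcal B:L_0^2\to[H_0^1]^d$ is a bounded right inverse of the divergence, and $\|\mathcal B\nabla\cdot w\|\lesssim\|w\|$ for $w\in H_0(\operatorname{div})$ [9, 10]. This was used for the present purpose in [17].

Second, on shape-regular meshes there is a commuting projection $\mathcal P$ from $H_0(\operatorname{div})$ onto the Raviart–Thomas space of index $k-1$ with zero normal trace. If $\nabla\cdot w\in Q_h$, then $\|\mathcal Pw\|_K$ is bounded by a uniform multiple of the $L^2$ norm of $w$ on the cells that touch $K$ [7].

Let $u$ be the solution of $Bu=g$ of least $L^2$ norm. Let $u_1$ be the sum of the BDM liftings of $j|_F$ into one cell adjacent to each face $F$. Then $\|u_1\|\lesssim\|u\|$ and $\|h_K^{-1}u_1\|\lesssim|g|_0$. Also $u-u_1\in H_0(\operatorname{div})$.

The field $w=\mathcal B\nabla\cdot(u-u_1)$ satisfies $\|w\|\lesssim\|u\|$. By Hardy's inequality, $\|w/\delta\|\lesssim\|\nabla w\|\lesssim|g|_0$. Moreover $h_K\lesssim\delta_K$, and $\delta\lesssim\delta_K$ on the cells that touch $K$. Hence $B(u_1+\mathcal Pw)=g$ and
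$$\|u_1+\mathcal Pw\|_\mu^2\lesssim\tau\|u\|^2+\nu|g|_0^2 .$$
Since $\mu\ge\tau$, replacing $\mu$ by $\tau$ in (4) gives an equivalent norm.

On a regular cell, scaling gives
$$\sup_{v\in[\mathbb P_k(K)]^d}\frac{b_h(v,\boldsymbol q)^2}{\|v\|_K^2}\simeq\|\nabla q\|_K^2+h_K^{-1}\|q-\bar q\|_{\partial K}^2,$$
because both sides vanish exactly when $q=\bar q$ is constant. So the pressure block of (18) is equivalent to the operator $\tau S_{P^d}^{-1}+\nu S_{P^s}^{-1}$ of [12]. Since $\varrho\simeq h_K$, the viscous form of [12] satisfies (3) for a sufficiently large penalty parameter, and both velocity blocks of [12] are equivalent to $S_u$. $\square$

## 6 Examples

### 6.1 Example 1: geometric layers on any Lipschitz polytope

Start from a shape-regular mesh in which every simplex whose vertices all lie on $\partial\Omega$ is contained in $\partial\Omega$. One barycentric subdivision ensures this. Let $\varphi$ be piecewise linear, with value zero at boundary vertices and one at interior vertices. Cut the mesh along the surfaces $\varphi=2^{-i}(1-\varphi)$, $0\le i\le n$, and triangulate the pieces conformingly without new vertices. This produces flat cells along the walls and, in three dimensions, also needles, with aspect ratios up to order $2^n$.

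Let $K_0$ be an original cell with $m$ interior vertices. Let $K$ lie in the piece of $K_0$ immediately below level $i$. Form the matrix of barycentric coordinates of the vertices of $K$, and multiply the $m$ interior coordinates by $2^i$. Up to factors in $[1/2,1]$, its columns come from a fixed finite set. Hence $|K|\gtrsim2^{-im}|K_0|$.

The piece lies in a box with $m$ edges of length $\lesssim2^{-i}h_{K_0}$ and $d-m$ edges of length $\lesssim h_{K_0}$. So $|\partial K|\lesssim2^{-i(m-1)}h_{K_0}^{d-1}$, and
$$\rho_K\gtrsim2^{-i}h_{K_0}\gtrsim\delta_K .$$
The cells above level zero are regular, and the valence is bounded. Thus the mesh is admissible without columns, uniformly in $n$, $\nu$ and $\tau$.

### 6.2 Example 2: arbitrary layer distributions

Let $\Omega$ be a polygon and $\Omega_c$ an inner parallel polygon with a shape-regular mesh. Divide the strip between them into trapezoids, one for each boundary edge of the core. Assume that their angles are bounded away from $0$ and $\pi$, that their two bases have comparable lengths, and that their heights are at most comparable to these lengths.

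Cut the strip by any number of layers parallel to the wall, at any positions, and bisect each piece by a diagonal. Each trapezoid is then a column. This allows Shishkin and Bakhvalov distributions in the normal direction, as long as the width of the strip is at most of the order of the tangential mesh size.

### 6.3 Example 3: failure of face mass matrices

For $0<\epsilon\le1/2$, let $\mathcal T_\epsilon$ be the mesh of $(0,1)^2$ obtained by bisecting the four rectangles of the grid $\{0,\epsilon,1\}^2$. This is the corner patch of [1, 24]. It is admissible without columns, uniformly in $\epsilon$.

**Proposition 1.** *Let $\nu=1$ and $\tau=0$. Let $W_\epsilon$ be symmetric positive definite and block diagonal with one block per face. Then the moduli of the eigenvalues of $\operatorname{diag}(S_u^{-1},W_\epsilon^{-1})S_A$ on $\mathcal T_\epsilon$ do not stay in a compact subset of $(0,\infty)$ as $\epsilon\to0$.*

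*Proof.* Suppose that they do, and let $|\cdot|_W$ be the norm induced by $W_\epsilon$ on $\bar Q_h/\mathbb R$. Write $S_A(0,\bar q)=(\bar B^*\bar q,-\bar C\bar q)$. Testing the local problem with its own solution shows that $\bar C\ge0$. The upper eigenvalue bound therefore gives $|\bar C\bar q|_{W^*}^2\lesssim\langle\bar C\bar q,\bar q\rangle\lesssim|\bar q|_W^2$. Together with the lower bound, this yields
$$|\bar q|_W^2\simeq\langle\bar B^*\bar q,S_u^{-1}\bar B^*\bar q\rangle+\langle\bar C\bar q,\bar q\rangle .$$
The same argument applies to the pressure block of (18), so the two pressure norms are equivalent. By Theorem 1,
$$|\bar q|_W\simeq\min_q\sup_v\frac{b_h(v,(q,\bar q))}{|v|_{dg}}.\tag{19}$$

Let $F$ be an edge of a triangle $K$ in one of the two square blocks. Testing with $v=n_F\mathbf 1_K$ in (19) gives $|\mathbf 1_F|_W\gtrsim|F|$.

Now let $\bar q$ be the indicator of the five edges in $[0,\epsilon]^2$. Since $W_\epsilon$ is block diagonal,
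$$\alpha:=\langle W_\epsilon\bar q,\bar q\rangle\gtrsim\epsilon^2,\qquad\beta:=\langle W_\epsilon(1-\bar q),1-\bar q\rangle\gtrsim1,\qquad|\bar q|_W^2=\frac{\alpha\beta}{\alpha+\beta}\gtrsim\epsilon^2 .$$
On the other hand, take $q=\mathbf 1_{(0,\epsilon)^2}$ in (19). Then $b_h(v,(q,\bar q))$ consists only of the fluxes through the short edges of two thin triangles $K$. By (2) and Lemma 3, each flux is $\lesssim\epsilon^{1/2}\|v\|_K\lesssim\epsilon^{3/2}|v|_{dg}$. Thus $|\bar q|_W^2\lesssim\epsilon^3$, a contradiction. $\square$

At $\tau=0$, the pressure block of [12] is an inverse face mass matrix. On a fixed mesh the eigenvalues depend continuously on $\tau$. Hence that preconditioner is not uniform in $\epsilon$ and $\tau>0$, whatever mesh-dependent weights are put in its mass matrix. The last estimate in the proof also shows that the $L^2$ inf-sup constant on $\mathcal T_\epsilon$ is $O(\epsilon^{1/2})$. Theorem 2 nevertheless holds uniformly on these meshes.

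## 7 Conclusions

We have extended the uniform inf-sup condition and the robust preconditioning result of [12] from quasi-uniform meshes to the admissible boundary layer meshes of Definition 1. The pressure block changes in two ways: the Darcy coefficient $\tau$ becomes $\mu$, and each side of a column contributes a one-dimensional solve. On shape-regular meshes neither change is needed.

The analysis does not give uniformity in the polynomial degree or the penalty parameter. It does not cover all anisotropic meshes; for example, the corner blocks of tensor-product Shishkin meshes with a growing number of layers are in general not uniformly admissible. We have also not constructed fast solvers for the two elliptic blocks on anisotropic meshes.
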